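# A Short Proof of the Simple Regret Bound for Augmented UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the manuscript *Thresholding Bandits with Augmented UCB* bounds the simple regret of the algorithm AugUCB, with probability at least $1-\eta$, for all sufficiently large horizons. We prove it with one counting argument and one union bound. The first round of AugUCB samples every arm many times whatever the rewards are, so with probability at least $1-\eta$ the regret is zero. We also show that the same bound is false for the expected regret, and we prove a polynomial bound for that quantity.

## 1 Introduction

A stochastic bandit has a set $A$ of $K$ arms. Each pull of arm $i$ gives an independent reward from a fixed distribution with unknown mean $r_i$. In the thresholding bandit problem, a learner is given a threshold $\tau$ and a budget of $T$ pulls, and returns an estimate $\hat S_\tau$ of the set $S_\tau=\{i\in A: r_i\ge\tau\}$.

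Call an arm *misclassified* if it lies in exactly one of these two sets, and put $\Delta_i=|r_i-\tau|$. The loss and the simple regret of a run are

$$\mathcal L(T)=I(\hat S_\tau\ne S_\tau),\qquad SR=\sum_{i\in A}\Delta_i\, I(i\text{ is misclassified}).$$

Our subject is Theorem 7.1 of [Anonymous], which we call the source. The source gives no displayed definition of simple regret. Its proof charges $\Delta_i$ for an error on arm $i$, and its theorem asserts a bound "with probability at least $1-\eta$". We therefore read the theorem as a statement about the random variable $SR$. Section 8 shows that it would be false for the expectation of $SR$, even for the expectation given the numbers of pulls.

## 2 Motivation

The argument in the source takes several pages. It assigns two elimination rounds to each arm, applies Hoeffding's inequality to the means and Bernstein's inequality to the means and variances, estimates the number of surviving arms, and sums over rounds.

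It also takes its factor $\exp(-c\sqrt T)$ from Theorem 2 of [Tolpin and Shimony, 2012]. That result concerns a policy with exploration bonus $\sqrt{c\sqrt n/n_i}$ after $n$ pulls. It does not apply to AugUCB, whose bonus has a logarithm in place of $\sqrt n$. A direct proof therefore also closes a gap.

## 3 Contribution

We prove the theorem for the same algorithm, with the same bound and no added assumption. The conclusion is stronger: with probability at least $1-\eta$ no arm is misclassified, and the required horizon does not depend on the constants $\gamma$ and $c_0$ in the bound. The whole proof is in Section 7.2. It examines only the first round, uses only that empirical variances lie in $[0,1]$, and never has to show that an arm is eliminated.

Section 8, on the expected regret, is not needed for this proof.

## 4 Related Works and Previous Results

The fixed budget thresholding problem was studied in [Locatelli *et al.*, 2016], where the algorithm APT is shown to have exponentially small error probability. Variance-aware algorithms appear in [Zhong *et al.*, 2017], and a large family of algorithms is analysed in [Ouhamma *et al.*, 2021]. AugUCB takes its rounds from [Auer and Ortner, 2010].

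The published paper [Mukherjee *et al.*, 2017] has the same title as the source. It treats a modified algorithm, with an exploration factor linear in $T$ outside the logarithm, and states a different bound, which we do not address. Its argument also uses elimination rounds and Bernstein's inequality. We know of no other proof of the theorem considered here.

Our proof adapts two familiar ideas.

1. *Forced exploration:* With bounded rewards, a growing exploration bonus forces every arm to be pulled often on every sample path. An asymptotic argument of this kind for UCB can be found in [Kalvit and Zeevi, 2023]. Comparing the index of a heavily sampled arm with those of the other arms is also central to the analysis of APT.
2. *Consistency under adaptive sampling:* A sample mean is consistent whenever its sample size tends to infinity, however that size is chosen. See Proposition 1 of [Shin *et al.*, 2019].

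What we add is the observation that AugUCB does enough forced exploration in its first round, where neither elimination rule can remove a rarely sampled arm, and that this implies the theorem.

In Section 8, the lower bound is a standard change of measure, in the spirit of the trade-off in [Bubeck *et al.*, 2011] between little exploration and small simple regret. The upper bound is the usual elimination argument, as in [Even-Dar *et al.*, 2006].

## 5 Notation Used and Assumptions

As in the source, rewards lie in $[0,1]$ and $\sigma_i^2$ is the variance of arm $i$. We assume $\Delta=\min_i\Delta_i>0$, since otherwise the bound is undefined.

Let $x_{i,1},x_{i,2},\dots$ be the i.i.d. rewards of arm $i$, drawn in advance, and let $\bar x_{i,n}$ be the average of the first $n$. At any moment $n_i$ is the number of pulls of arm $i$ so far, and

$$\hat r_i=\bar x_{i,n_i},\qquad \hat V_i=\frac1{n_i}\sum_{z=1}^{n_i}(x_{i,z}-\hat r_i)^2\in[0,1].$$

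The parameters $\rho,\rho_v>0$ are fixed. The parameter $\psi>0$ may be fixed, or may depend on $T$ in any way such that $\psi T\to\infty$. We write

$$L=\log(\psi T),\qquad L_m=\log(\psi T4^{-m}).$$

The only outside result we use is the inequality of [Hoeffding, 1963]: for fixed $n\ge1$ and $d>0$, each of $\mathbb P(\bar x_{i,n}\ge r_i+d)$ and $\mathbb P(\bar x_{i,n}\le r_i-d)$ is at most $e^{-2nd^2}$.

## 6 Augmented UCB

In round $m$ the algorithm uses

$$c_i=\sqrt{\frac{\rho L_m}{2n_i}},\qquad s_i=\sqrt{\frac{\rho_v(\hat V_i+1)L_m}{4n_i}},\qquad \ell_m=\lceil 2^{m+1}L_m\rceil .$$

Algorithm 1 restates AugUCB with $\epsilon_m=2^{-m}$ substituted and the four elimination tests merged into one equivalent test. One time step is counted per pull, and sampling ends if no arm is left.

> **Algorithm 1: AugUCB**
>
> Set $B=A$, $m=0$, $N_0=K\ell_0$ and $M=\lfloor\frac12\log_2\frac Te\rfloor$. Pull each arm once.
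>
> For $u=K+1,\dots,T$, while $B\neq\emptyset$:
>
> 1. Pull an arm $i\in B$ with the smallest *index* $|\hat r_i-\tau|-s_i$.
> 2. Remove from $B$ every arm $i$ with $|\hat r_i-\tau|>2\min\{c_i,s_i\}$.
> 3. If $u\ge N_m$ and $m\le M$, set $N_{m+1}=u+|B|\ell_{m+1}$ and increase $m$ by one.
>
> Output $\hat S_\tau=\{i\in A:\hat r_i\ge\tau\}$.

We count the initial $K$ pulls as part of round $0$. Ties may be broken arbitrarily.

## 7 Main Results

### 7.1 Problem Complexity

The complexity terms of the source are

$$H_1=\sum_{i=1}^K\frac1{\Delta_i^2},\qquad H_2=\max_{i\in A}\frac{i}{\Delta_i^2}.$$

To state its bound, put

$$\lambda_i(x)=\log\Big(\psi T\frac{\Delta_i^4}{16x^2}\Big),\qquad C_{1,i}=\frac{K\rho\,\lambda_i(\rho)}{T\Delta_i^2},\qquad C_{2,i}=\frac{K\rho_v\lambda_i(\rho_v)}{T\Delta_i^2},$$

$$\begin{aligned}
U(T)=\sum_{i=1}^K\Delta_i\Big\{&\exp\Big(-4\rho\lambda_i(\rho)-\frac{c_0\sqrt T}{16\rho H_2}+\log\big(16\gamma C_{1,i}\log_2\tfrac Te\big)\Big)\\
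+&\exp\Big(-\frac{3\rho_v}2\,\frac{2\sigma_i^2+\Delta_i+2}{6\sigma_i^2+\Delta_i}\,\lambda_i(\rho_v)-\frac{c_0\sqrt T}{16\rho_vH_2}+\log\big(32\gamma C_{2,i}\log_2\tfrac Te\big)\Big)\Big\}.
\end{aligned}$$

### 7.2 Theorem 1

**Theorem 7.1.** *For every $0<\eta<1$ there is a $t$ such that, for all $T>t$, the following holds for AugUCB with probability at least $1-\eta$: $\hat S_\tau=S_\tau$, and $SR\le U(T)$ for every $\gamma>1$ and $c_0>0$.*

*Proof.* Choose an integer $k\ge1$ with $H_1e^{-2k\Delta^2}\le2\eta$. Choose $t$ so that every $T>t$ satisfies

$$T\ge8Kk,\qquad \min\{1,\rho,\rho_v\}\,L>16k,\qquad \psi T\Delta^4>16\max\{\rho,\rho_v\}^2. \tag{1}$$

Then $U(T)$ is defined and positive. Since $SR=0$ when $\hat S_\tau=S_\tau$, it suffices to show that $\mathbb P(\hat S_\tau\ne S_\tau)\le\eta$. If $\tau\notin[0,1]$ the output is always correct. So assume $\tau\in[0,1]$, which gives $|\hat r_i-\tau|\le1$ at all times.

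**Step 1: every arm is pulled more than $k$ times.** Suppose that in some run arm $i$ is pulled at most $k$ times. Put $a=\sqrt{\rho_vL/(4k)}$. By (1), throughout round $0$,

$$s_i\ge a>2\qquad\text{and}\qquad c_i\ge\sqrt{\rho L/(2k)}>2.$$

So during this round arm $i$ stays in $B$, and its index is at most $1-a<-a/2$. An arm $j$ with $n_j\ge8k$ has index at least

$$-s_j\ge-\sqrt{\frac{2\rho_vL}{32k}}=-\frac a2,$$

so it is not pulled again in this round. Round $0$ therefore has at most $k+8k(K-1)<8Kk$ pulls. But $B$ stays nonempty, so round $0$ has $\min\{T,K\lceil2L\rceil\}\ge8Kk$ pulls, a contradiction.

**Step 2: a union bound.** If arm $i$ is misclassified, then by Step 1 the average $\bar x_{i,n}$ is on the wrong side of $\tau$ for some $n>k$. This requires a deviation from $r_i$ of at least $\Delta_i$ in the direction of $\tau$. By Hoeffding's inequality, and bounding each series by an integral,

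$$\mathbb P(\hat S_\tau\ne S_\tau)\le\sum_{i=1}^K\sum_{n>k}e^{-2n\Delta_i^2}\le\sum_{i=1}^K\frac{e^{-2k\Delta_i^2}}{2\Delta_i^2}\le\frac{H_1}2e^{-2k\Delta^2}\le\eta.\qquad\square$$

### 7.3 Corollary 2

The source obtains its corollary by setting $c_0=\sqrt T$, although $c_0$ is a constant in its theorem. This substitution is now justified.

**Corollary 7.1.1.** *Let $K\ge2$, $c_0=\sqrt T$, $\psi=T/\log K$, $\rho=\frac18$ and $\rho_v=\frac23$. For every $0<\eta<1$ and $\gamma>1$, and all sufficiently large $T$, we have $SR\le U(T)$ with probability at least $1-\eta$.*

*Proof.* Here $\psi T\to\infty$, and neither $t$ nor the event $\{\hat S_\tau=S_\tau\}$ in Theorem 7.1 depends on $c_0$. $\square$

## 8 Expected Regret

In this section $\rho,\rho_v\in(0,1]$ and $2\le\psi\le T^2$ for large $T$, which covers the parameters of Corollary 7.1.1. Then $L=\Theta(\log T)$, and $0<L_m\le L$ in every round. Implied constants may depend on the instance and on $\rho,\rho_v$.

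**Proposition 8.1.** *Let $\tau=\frac12$, let every arm be Bernoulli with mean $\frac14$, and break ties by arm number. Let $\mathbf n=(n_1,\dots,n_K)$ be the final numbers of pulls. There is a constant $C$ such that $\mathbb E[SR\mid\mathbf n]\ge T^{-C}$ with probability tending to $1$. In particular, $\mathbb E[SR]\ge\frac12T^{-C}$ for large $T$.*

*Proof.* Given a run, replace each observed reward $x$ of arm $1$ by $1-x$. This preserves $|\hat r_1-\tau|$ and $\hat V_1$ at every step, and hence every pull and removal. It is therefore an involution on the runs with a given $\mathbf n$. It changes the probability of a run by a factor of at most $3^{n_1}$, and turns a correct rejection of arm $1$ into a wrong acceptance. So $p=\mathbb P(1\in\hat S_\tau\mid\mathbf n)$ satisfies $1-p\le3^{n_1}p$, and

$$\mathbb E[SR\mid\mathbf n]\ge p/4\ge4^{-n_1-1}.$$

Let $h=\lceil128L\rceil=O(\log T)$. If arm $1$ reaches $h$ pulls and $\bar x_{1,h}<\frac38$, it is removed, because then $2c_1\le\sqrt{2L/h}\le\frac18$. Hence $\mathbb P(n_1>h)\le e^{-h/32}\to0$. $\square$

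On this instance, for fixed $\gamma$ and large $T$, the first and third terms in each exponent of $U(T)$ are negative. Thus

$$U(T)\le2K\exp\big(-c_0\sqrt T/(16H_2)\big).$$

For every constant $c_0>0$, and for $c_0=\sqrt T$, this decays faster than any power of $T$. So the bound in Theorem 7.1 fails if $SR$ is replaced by $\mathbb E[SR]$ or by $\mathbb E[SR\mid\mathbf n]$. A polynomial bound does hold.

**Proposition 8.2.** *Let $\kappa=\min\{4\rho,2\rho_v\}$. On every instance, $\mathbb E[\mathcal L(T)]$ and $\mathbb E[SR]$ are $O((\psi T)^{-\kappa}\log T)$. For the parameters of Corollary 7.1.1 this is $O(T^{-1}\log T)$.*

*Proof.* Let $h=\lceil9L/\Delta^2\rceil$, and fix an integer $q\ge1$ with $2^q\ge10K/\Delta^2$. For large $T$ we have $T\ge Kh$ and $\ell_q\ge2^qL\ge Kh$. So the first $Kh$ time steps lie in rounds $m\le q$. In these rounds the removal radius $w_i=2\min\{c_i,s_i\}$ satisfies

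$$\sqrt{\kappa L_q/(2n_i)}\le w_i\le\sqrt{2L/n_i}.$$

By Hoeffding's inequality, except with probability $2Khe^{-\kappa L_q}=O((\psi T)^{-\kappa}\log T)$,

$$|\bar x_{i,n}-r_i|\le\sqrt{\kappa L_q/(2n)}\qquad\text{for all }i\in A\text{ and }n\le h.$$

Assume this, and consider the first $Kh$ time steps. An arm that reaches $h$ pulls has $w_i<\Delta/2$, so $|\hat r_i-\tau|\ge\Delta-w_i>w_i$ and it is removed. Thus all arms are removed within $Kh$ steps, each after at most $h$ pulls. At removal, $|\hat r_i-\tau|>w_i\ge|\hat r_i-r_i|$, so $\hat r_i$ and $r_i$ lie on the same side of $\tau$. The output is therefore correct. Finally, $SR\le\mathcal L(T)\sum_i\Delta_i$. $\square$

## 9 Conclusion and Future Work

The high-probability bound for AugUCB follows from the exploration forced in its first round. The detailed form of $U(T)$ plays no part, and Proposition 8.1 shows that it does not describe the decay of the expected regret. The source specifies no value of $t$. The value given by (1) is explicit but large, and we have not optimized it. It would be useful to determine the exact polynomial exponent of the expected regret and its dependence on the variances.
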